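# Survival in endogenous games with goals: a third-level lower bound for side-payments among three agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In an endogenous game, players commit to outcome-contingent side-payments before they play. A Nash equilibrium *survives* if it is still played in some subgame perfect equilibrium of the resulting two-phase game. Jackson and Wilkie showed that, with three or more players, every pure equilibrium survives. Turrini showed that this fails when players have goals, and gave a sufficient condition for survival in terms of solo payoffs. We prove a lower bound on the complexity of any condition that is both necessary and sufficient.

Our games have three players, explicit payoff tables and no budget constraints. A goal state with payoff $\xi\ge 0$ has utility $m+h(m)(1+\xi)$, where $m$ is the player's best non-goal payoff and $h\ge1$ is nondecreasing. For every such $h$, deciding whether a given pure equilibrium survives is $\Pi_2^p$-hard. If $h$ grows at least linearly, the problem is $\Sigma_3^p$-hard, and so is approximating, within any factor, the least tax that makes the equilibrium survive. For semialgebraic utilities of this form, survival lies in the third level of the real polynomial hierarchy, while the solo payoff condition lies in the second.

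## 1 Introduction

A goal-directed agent ranks every state that realizes its goal above every state that does not, and uses money only to compare states of the same kind. Boolean games with costs [WEKL13] are the best-known model of such agents. Turrini's *endogenous games with goals* [Tur13a, Tur13b] let them exchange binding promises of payment before playing, as in the endogenous games of Jackson and Wilkie [JW05]. A *boost factor* keeps goal states above non-goal states, whatever has been promised.

The central question of the model is which equilibria survive the exchange of promises. Without goals, and with at least three players, all pure equilibria do [JW05]. With goals some do not, and [Tur13b] gives a sufficient condition: each player should receive at least his *solo payoff*, the utility he could secure if he alone made promises. The same condition drives the taxation procedure proposed there. It is natural to ask whether it can be sharpened into a characterization, such as Jackson and Wilkie obtain for two players without goals.

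The present paper shows that there is a complexity-theoretic obstacle. The definition of survival has three quantifiers: there *exist* promises such that, for *every* deviation, there *exists* an equilibrium that deters it. We show that each of them can encode a block of boolean quantifiers. The construction rests on two effects of boost factors, illustrated next.

**Motivating example.** A courier chooses between two routes. The first realizes his goal with probability $2/3$ and pays nothing. The second realizes it with probability $1/3$, and an agent $a$ has promised him $3$ for taking it. Suppose a goal state with payoff $\xi$ is worth $m+1+\xi$, where $m$ is his best non-goal payoff. Here $m=3$, the routes are worth $8/3$ and $13/3$, and the promise works.

Now an agent $b$ promises the courier $11$ at a non-goal state that $b$ can prevent from occurring. The routes become worth $8$ and $7$. So $b$ has undone the effect of $a$'s promise without paying anything.

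Suppose instead that a goal state is worth $m+m(1+\xi)$. The routes are then worth $4m/3$ and $5m/3+2$. By raising $m$, agent $b$ can make the money promised at non-goal states negligible, but the money promised at goal states keeps its effect.

Our results concern games given by explicit tables, without budget constraints, and two classes of boost factors defined in Section 2. Both boost factors in the example are *linear*, and the second is also *proportional*.

- With three players, deciding survival is $\Sigma_3^p$-hard for every proportional boost factor, and $\Pi_2^p$-hard for every linear one (Theorem 11).
- For semialgebraic linear boost factors, survival is in $\Sigma_3\mathbb R$. For those that are also proportional, no polynomial-time procedure with access to solo payoff comparisons decides it, unless $\Sigma_3^p\subseteq \mathrm P^{\Sigma_2\mathbb R}$ (Propositions 4 and 12).
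- For proportional boost factors, it is $\Sigma_3^p$-hard to distinguish equilibria that survive untaxed from those that survive under no taxation up to a given bound (Proposition 13).

We know of no earlier hardness result for survival in explicit games. The $\Sigma_2^p$-completeness statements in [Tur13b] concern the existence of transfers with a desired effect in a boolean game, and do not require the transfers to be chosen in equilibrium. Later work studies which equilibria incentives can remove [HTW14], negotiation before a vote [GGT15], and transfers of energy in reactive modules games [GHN+24]. A $\Sigma_3^p$-completeness result for contract design appears in [HGW23], for boolean games with exponentially many outcomes. For explicit games, the closest bounds we know are NP-hardness results for a leader who commits against two followers, with payments [SO24] or without them [CGM18].

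Several ingredients of our reduction are borrowed. Cancelling a promise by a counter-promise, and abandoning a strategy by attaching large promises to it, come from [JW05]. Promises that are never paid are also central to [MT04]. Encoding cliques or satisfying assignments as additional equilibria goes back to [GZ89, CS08], and the use of an imitating player to [MT10].

**Paper structure.** Section 2 recalls the model and gives the upper bounds. Section 3 associates a game with each quantified formula. Section 4 analyzes its equilibria and proves the lower bound. Section 5 draws the consequences for solo payoffs and taxation, and Section 6 concludes.

## 2 Endogenous games with goals

The model is that of [Tur13b], without budget constraints.

**Definition 1 (Strategic games with goals).** A *strategic game with goals* is a finite strategic game $(N,\{\Sigma_i\}_{i\in N},\pi)$ together with a set $G_i\subsetneq\Sigma=\prod_i\Sigma_i$ of goal states for each player. The *ceiling* of player $i$ is $m_i=\max_{o\notin G_i}\pi_i(o)$.

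We call $\pi_i(o)$ a *payoff*. At a non-goal state, a player's *utility* equals his payoff. At a goal state it is given by the boost factor.

**Definition 2 (Linear and proportional boost factors).** A boost factor is *linear* if the utility of a goal state with payoff $\xi$, for a player with ceiling $m$, is
$$\omega(m,\xi)=m+h(m)\,g(\xi).$$
Here $h:\mathbb R\to[1,\infty)$ is nondecreasing, and $g:\mathbb R\to(0,\infty)$ is strictly increasing with $g(\xi)=1+\xi$ for $\xi\ge0$. A linear boost factor is *proportional* if there is $\kappa>0$ with $h(m)\ge\kappa m$ for all $m$. It is *semialgebraic* if the graphs of $g$ and $h$ are semialgebraic sets defined over $\mathbb Q$.

The function $\omega$ is strictly increasing in both arguments and exceeds $m$. Linear boost factors therefore satisfy conditions (1)–(3) of [Tur13b], that is, they belong to its default class $\Omega{\uparrow}$. For a semialgebraic proportional example, take $h(m)=\max(1,m)$, and $g(\xi)=1/(1-\xi)$ for $\xi<0$. Throughout, one linear boost factor is fixed and used by all players.

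In the pre-play phase each player $i$ chooses, simultaneously and without randomizing, an amount $\tau_i(o,j)\ge0$ to be paid to each other player $j$ at each outcome $o$. Payoffs become
$$\pi_i(o)+\sum_j\tau_j(o,i)-\sum_j\tau_i(o,j).$$
Ceilings and utilities are recomputed from these payoffs, and the updated game is played, possibly in mixed strategies.

A pair $(\tau,\sigma)$ is a *solution* if it is the path of a subgame perfect equilibrium of this two-phase game. A pure Nash equilibrium $\sigma$ of the original game *survives* if $(\tau,\sigma)$ is a solution for some $\tau$.

**Proposition 3 (Solutions).** *The pair $(\tau,\sigma)$ is a solution if and only if $\sigma$ is a Nash equilibrium after $\tau$ and, for every player $i$ and every $\tau_i'$, some mixed equilibrium after $(\tau_i',\tau_{-i})$ gives $i$ at most his utility at $(\tau,\sigma)$.*

**Proof.** Necessity is immediate. For sufficiency, prescribe $\sigma$ after $\tau$, the given equilibria after unilateral deviations, and any equilibrium elsewhere. One exists by Nash's theorem. ∎

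The *solo payoff* $\hat s_i$ is the supremum, over all $\tau_i$, of $i$'s utility in his worst equilibrium when he promises $\tau_i$ and the others promise nothing. The *solo condition* says that $\sigma$ gives each player $i$ utility at least $\hat s_i$. For an equilibrium $\sigma$ it is the case $\tau=0$ of Proposition 3.

Let **Survival** be the following problem: given the goal sets and rational payoff table of a game, and a pure equilibrium $\sigma$, decide whether $\sigma$ survives. The classes $\Sigma_k\mathbb R$ and $\Pi_k\mathbb R$ consist of the problems reducible in polynomial time to the truth of sentences over the reals with $k$ quantifier blocks, the first being existential and universal respectively [SŠ22].

**Proposition 4 (Upper bounds).** *For a semialgebraic linear boost factor, Survival is in $\Sigma_3\mathbb R$. The solo condition, and the question whether $\hat s_i$ is at most a given rational, are in $\Pi_2\mathbb R$.*

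**Proof.** Write Proposition 3 with an existential block for $\tau$, a universal block with one deviation per player, and an existential block with one mixed profile per player. Add the updated ceilings and utilities to the last block, constrained by their definitions. What remains is a quantifier-free formula of size polynomial in the table. For solo payoffs the first block is absent. ∎

## 3 From formulas to games with goals

Let $\Phi=\exists X\,\forall Y\,\exists Z\;\varphi$, where $\varphi$ is a conjunction of nonempty clauses. Deciding $\Phi$ is $\Sigma_3^p$-complete, and it is $\Pi_2^p$-complete when $X=\emptyset$ [Sto76, Wra76]. We may assume that $\varphi$ contains the clause $y\vee\neg y$ for each $y\in Y$. We construct a game $\mathcal E_\Phi$ with three players, Row, Column and Table, abbreviated $R,C,T$.

### 3.1 Strategies

The set $J$ of *positions* consists of a special position $0$ and the following disjoint *groups*:

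- for each $x\in X$, two positions, named $x$ and $\neg x$, which we call $X$-positions;
- for each $y\in Y$, one position;
- for each clause, one position for each literal occurring in it.

Let $k$ be the number of groups and $n=|J|$. By repeating clauses we ensure that $k\ge2$ and $n\ge200$, and in the proportional case that $n\ge1+1/\kappa$. Put
$$\theta=\frac{2}{2k-1},\qquad H=n^{10},\qquad L=n^{25},\qquad B=L^3 .$$

Column and Table both have the strategy set $A=J\cup\{j^*:j\in J\}$, of size $2n$. Row has five kinds of rows. Those of the first three kinds have a *label* in $A$.

- *Literal rows.* Each $X$-position and each clause position labels one row, which carries the corresponding literal. The position of each $y\in Y$ labels two rows, which carry $y$ and $\neg y$.
- The *reference row*, with label $0$.
- *Balancing rows*, one with label $j^*$ for each $j\in J$.
- *Switch rows* $s_x$, one for each $x\in X$.
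- *Exit rows* $e_1,e_2,e_3,e_4$.

Rows other than exit rows are *ordinary*. For a literal row $a$ with label $j$, the set $F_a\subseteq J\setminus\{j\}$ of its *conflicts* consists of the other positions in the group of $j$, together with all clause positions whose literal is the negation of the literal of $a$.

Outcomes are written $(a,b,c)$ and mixed profiles $(p,q,r)$. Functions of outcomes are extended to mixed profiles by taking expectations. For Table's strategy $r$ we write $w_j=r_j$ and $w_j^*=r_{j^*}$, for $j\in J$. The sum of the coordinates of a vector $z$ is written $|z|$.

### 3.2 Goals

Row has no goal states. The goals of the other two players are as follows.

| Row $a$ | Column's goal holds when | Table's goal holds when |
|---|---|---|
| with label $\ell$ | $b=\ell$ | $c=b$ |
| $s_x$ | $b\in\{x,\neg x\}$ and $c\in\{0,b^*\}$ | $c=b$ |
| $e_1$ | always | $c=0$ |
| $e_2$ | always | $c=0^*$ |
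| $e_3$ | $b=0$ | always |
| $e_4$ | $b=0^*$ | always |

On labelled rows, then, Column wants to imitate Row and Table wants to imitate Column.

### 3.3 Payoffs

Column and Table have payoff $B$ at every outcome. The distinguished outcome is
$$\sigma=(e_1,0,0).$$
Row has payoff $0$ at $\sigma$ and $-2L$ at all other outcomes in exit rows. On an ordinary row,
$$\pi_R(a,q,r)=M_a(r)+\bigl(4|w|-1\bigr)+L\Bigl(\frac1{2n}-q\cdot r\Bigr),\tag{1}$$
where
$$M_a(r)=\begin{cases}
n^2H\,D_a(w-w_0\mathbf 1)+n^5\bigl(w_j^*-\frac1{2n}\bigr)&\text{for a literal row with label }j,\\[2pt]
n^5\bigl(w_0^*-\frac1{2n}\bigr)&\text{for the reference row},\\[2pt]
H\bigl(\frac{|w|}n-w_j\bigr)&\text{for the balancing row with label }j^*,\\[2pt]
8n\bigl(w_x^*+w_{\neg x}^*-\frac1n\bigr)&\text{for }s_x,
\end{cases}$$
and, for a literal row $a$ with label $j$,
$$D_a(z)=\theta|z|-z_j-2\sum_{i\in F_a}z_i .$$

Expression (1) is affine in $q$ and in $r$, so it is the expectation of its values at pure outcomes. These values are computable in polynomial time, and their numerators and denominators are polynomially bounded in $n$.

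The coefficients of $D_a$ have absolute value at most $2$. Hence $M_a(r)$ has absolute value at most $2n^{13}+n^5$, and
$$M_a(r)+4\le 3n^{13},\qquad \pi_R\le L-n.\tag{2}$$

The outcome $\sigma$ is a Nash equilibrium. It gives Column and Table their highest utility, and every other row gives Row a negative payoff against $(0,0)$.

When $r$ is uniform, every ordinary row pays Row exactly $1$, so he would like to move play there from $\sigma$. The last term of (1) makes him lose heavily if play concentrates on a smaller set of strategies. His opponents' promises on the switch rows will choose the values of $X$. He will choose the values of $Y$ by abandoning literal rows. Values of $Z$ that satisfy $\varphi$ will then yield a concentrated equilibrium that punishes him.

## 4 Equilibrium analysis

### 4.1 False formulas

In this subsection the boost factor is any linear one. For later use we allow the game to be taxed: before the pre-play phase, an amount $\alpha_i(o)\in[0,1/4]$ is subtracted from each payoff $\pi_i(o)$.

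We first show that Row's opponents cannot buy him off at $\sigma$.

**Proposition 5 (Payments on the path).** *If $(\tau,\sigma)$ is a solution of the taxed game, then Row's payoff at $(\tau,\sigma)$ is at most $1/2$.*

**Proof.** Let $m$ be Column's ceiling after $\tau$, and let $\xi$ be his payoff at $\sigma$. Fix $\varepsilon\in(0,1/2)$. Let Column withdraw all his promises and make the following ones, with the amounts chosen in this order.

1. At all outcomes in row $e_2$, he pays Row enough to make $e_2$ strictly dominate every row outside $\{e_1,e_2\}$.
2. At the outcomes $(e_1,b,c)$ with $c\ne0$, he pays Row enough to make $e_1$ strictly better than $e_2$ whenever $r_0\le1-\varepsilon$.
3. At the outcomes $(e_2,b,0^*)$, he pays Table enough to make $0^*$ strictly better than $0$ whenever $p(e_2)\ge\varepsilon$.

The third step is possible because these outcomes are goal states of Table. Her ceiling does not change, and $g$ is unbounded.

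Consider any equilibrium after this deviation. Row uses only $e_1$ and $e_2$. If $r_0\le1-\varepsilon$, he plays $e_1$, against which Table's only best reply is $0$. This is a contradiction, so $r_0>1-\varepsilon$. By the third step, $p(e_2)<\varepsilon$.

With probability at least $1-2\varepsilon$ the outcome therefore has the form $(e_1,b,0)$. There Column pays nothing and has payoff at least $B-1/4$. All outcomes in rows $e_1,e_2$ are goal states of Column. He now promises nothing at his non-goal states, so his ceiling is at least $m$. His expected utility is thus at least
$$m+(1-2\varepsilon)\,h(m)\,g(B-1/4).$$
By Proposition 3 this is at most $m+h(m)g(\xi)$. Letting $\varepsilon\to0$ gives $\xi\ge B-1/4$.

The same argument, with rows $e_3,e_4$ and the roles of Column and Table exchanged, gives the same bound for Table. The three payoffs at $\sigma$ sum to at most $2B$, and the claim follows. ∎

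Next we study the game that Row can approach by raising his opponents' ceilings. We use the theorem of Motzkin and Straus [MS65] in the following form. If a graph with edge set $E$ has independence number $s$, then every nonnegative vector $z$ on its vertices satisfies
$$\sum_i z_i^2+2\sum_{\{i,i'\}\in E}z_iz_{i'}\ge \frac{|z|^2}{s}.\tag{3}$$

Given an assignment to $X\cup Y$, let $K$ be the set of ordinary rows that remain after deleting, in the group of each variable of $X\cup Y$, the row carrying the false literal.

**Proposition 6 (Uniform play).** *Suppose the assignment to $X\cup Y$ does not extend to one satisfying $\varphi$. Consider a strategic game in which Row is restricted to $K$ and has utility (1), while Column and Table have positive utility at their goal states and zero utility elsewhere. Suppose that for every $x\in X$, with $j$ the position of its true literal and $j'$ that of its false literal, Column's utility $U$ satisfies*
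$$U(s_x,j,0)+U(s_x,j,j^*)\le U(s_x,j',0)+U(s_x,j',j'^*).\tag{4}$$
*Then $r$ is uniform in every equilibrium $(p,q,r)$.*

**Proof.** Let $v=\max_{a\in K}M_a(r)$, and call $a\in K$ *tight* if $M_a(r)=v$. All rows in the support of $p$ are tight. Put
$$\mu=\min_i w_i,\qquad z=w-\mu\mathbf1,\qquad d=|z|.$$
The balancing row with label $i^*$ has $M_a=H(d/n-z_i)$. Hence $v\ge Hd/n\ge0$. A tight switch row $s_x$ satisfies
$$w_x^*+w_{\neg x}^*=\frac1n+\frac v{8n}.\tag{5}$$

By (5), against any tight row some column realizes Column's goal with positive probability. So every column he plays realizes his goal with positive probability against $(p,r)$. Table plays only strategies that Column plays. We obtain three facts, where $j,j'$ are as in the statement.

- **(a)** If $r_c>0$ and $c$ is not an $X$-position, then the unique row of $K$ with label $c$ is tight.
- **(b)** If $w_{j'}>0$, then $s_x$ is tight.
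- **(c)** If $w_j>0$ and the row with label $j$ is not tight, then $s_x$ is tight, and the inequalities $w_j^*\le w_0<w_{j'}^*$ cannot both hold.

To see the last part of (c), note that $s_x$ is then the only row in the support on which $j$ or $j'$ can realize Column's goal. If both inequalities held, (4) would give
$$U(s_x,j,0)\,w_0+U(s_x,j,j^*)\,w_j^*<U(s_x,j',0)\,w_0+U(s_x,j',j'^*)\,w_{j'}^*,$$
and Column would not play $j$.

Applying (a) to the balancing rows gives
$$w_i^*>0\ \Longrightarrow\ z_i=0\ \text{ and }\ v=Hd/n.\tag{6}$$

*Case $d>0$.* Here $v>0$. If $z_0>0$, then $w_0^*=0$ by (6), so the reference row has negative $M_a$ although it is tight by (a). Thus $z_0=0$. It follows that $z=w-w_0\mathbf1$ and $w_0<1/n$.

Let $z_i>0$, so that $w_i>0$ and $w_i^*=0$. We claim that $K$ contains a tight literal row with label $i$. Unless $i$ is an $X$-position, this is (a).

Suppose $i=j'$. By (b) and (5), $w_j^*=1/n+v/(8n)$. Using $Hd\le nv$, the row $a$ with label $j$ has
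$$M_a(r)\ge-2n^2Hd+\frac{n^4v}8\ge\Bigl(\frac{n^4}8-2n^3\Bigr)v>v,$$
which is impossible.

Suppose $i=j$ and its row is not tight. Then $s_x$ is tight by (c), and (5) gives $w_{j'}^*\ge1/n>w_0\ge0=w_j^*$. This contradicts (c), and the claim is proved.

Write $a_i$ for the tight row with label $i$. Since $w_i^*=0$ and $v>0$, we have $D_{a_i}(z)>0$. Multiplying by $z_i$ and summing over the support of $z$,
$$\theta d^2>\sum_i z_i^2+2\sum_i\sum_{i'\in F_{a_i}}z_iz_{i'} .$$
Join two positions $i,i'$ in the support of $z$ when $i'\in F_{a_i}$ or $i\in F_{a_{i'}}$. By (3), this graph has an independent set of size greater than $1/\theta=k-1/2$.

Positions in the same group are adjacent, so this set contains exactly one position from each group. Its clause positions select one literal from each clause. These literals contradict neither each other nor the assignment to $X\cup Y$. The assignment therefore extends to one satisfying $\varphi$, contrary to the hypothesis.

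*Case $d=0$.* Now $w=\mu\mathbf1$. If $w^*=0$, then $w_0>0$, and the reference row is again tight with negative $M_a$. So $w^*\ne0$, and $v=0$ by (6).

It follows that $w_i^*\le1/(2n)$ for every position $i$ other than an $X$-position, and that $w_x^*+w_{\neg x}^*\le1/n$ for every $x\in X$. Hence $|w^*|\le1/2$ and $\mu>0$. By (a) and (b) all these inequalities are equalities, so $\mu=1/(2n)$.

Finally, for each $x$, the row with label $j$ gives $w_j^*\le1/(2n)$. If this were strict, that row would not be tight and we would have $w_j^*<w_0<w_{j'}^*$, contradicting (c). So $r$ is uniform. ∎

**Proposition 7 (No survival).** *Let the boost factor be linear. If $\Phi$ is false, then $\sigma$ does not survive in $\mathcal E_\Phi$, even after taxes of at most $1/4$ per player and outcome.*

**Proof.** Suppose $(\tau,\sigma)$ is a solution. We construct a deviation for Row in two steps.

First, Row withdraws his promises. At each outcome $o$ he promises Column everything that he has himself been promised there, plus $1/4-\alpha_R(o)$. His payoff function becomes exactly $\pi_R-1/4$. Let $f$ be Column's resulting payoff function. For each $x\in X$, choose $j\in\{x,\neg x\}$ minimizing
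$$g\bigl(f(s_x,j,0)\bigr)+g\bigl(f(s_x,j,j^*)\bigr),$$
and make the literal $j$ true. Since $\Phi$ is false, we can assign $Y$ so that $\varphi$ becomes unsatisfiable. Let $K$ be the corresponding set of rows.

Second, Row promises a further amount $\lambda$ to each opponent at every outcome whose row is outside $K$. For large $\lambda$ these rows are strictly dominated. The exit rows contain non-goal states of both opponents, so both ceilings tend to infinity with $\lambda$. Payoffs on the rows of $K$ do not depend on $\lambda$.

Divide each opponent's utility by $m+h(m)$, where $m$ is that player's ceiling. Take a sequence $\lambda\to\infty$ along which $h(m)/(m+h(m))$ converges for both players. On the rows of $K$, the rescaled utility of a non-goal state tends to $0$. That of a goal state with payoff $\xi$ tends to
$$1-\nu+\nu g(\xi)>0,$$
where $\nu\in[0,1]$ depends only on the player. By the choice of the literals $j$, the limit utilities satisfy (4).

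By Propositions 3 and 5, for each $\lambda$ some equilibrium after the deviation gives Row at most $1/2$. A subsequence of these equilibria converges. Best-reply inequalities pass to the limit, so the limit profile is an equilibrium of a game satisfying the hypotheses of Proposition 6. Its $r$ is therefore uniform. By (1), Row's payoffs converge to $1-1/4>1/2$, a contradiction. ∎

### 4.2 True formulas

In this subsection $\Phi$ is true, and we assume that the boost factor is proportional or that $X=\emptyset$. Fix an assignment to $X$ witnessing $\Phi$, and put $\rho=n^{-2}$.

The transfers $\tau$ are as follows. For each $x\in X$, with $j$ the position of its true literal, Column promises Table $(1-\rho)B$ at the two outcomes $(s_x,j,0)$ and $(s_x,j,j^*)$. We call these outcomes *discounted*. They are goal states of Column and non-goal states of Table. There are no other promises.

Consider an arbitrary deviation from $\tau$ by Row, and let $t(o)\ge0$ be the total he promises at $o$. His utility is $\pi_R-t$. Let $I_T$ be the indicator of Table's goal. Let $I_C$ be the indicator of Column's goal, with its value lowered to $\rho$ at discounted outcomes.

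**Proposition 8 (Rescaled utilities).** *After Row's deviation, the utility of each $i\in\{C,T\}$ is a positive affine transformation of $I_i+\delta_i$, where*
$$0\le\delta_i(o)\le\frac{n+t(o)}B\qquad\text{for every outcome }o.$$

**Proof.** Let $m\ge B$ be the player's ceiling, and put $h=h(m)$ and $\beta=1+(m-B)/h$. Subtract $B$ from the player's utility and divide by $h(B+\beta)$. Let $s\le t(o)$ be what the player receives from Row at $o$.

A goal state has payoff $I_i(o)B+s$, so its rescaled utility is
$$\frac{I_i(o)B+\beta+s}{B+\beta}=I_i(o)+\frac{(1-I_i(o))\beta+s}{B+\beta}.$$
A non-goal state has rescaled utility $(s+s')/(h(B+\beta))$, where $s'\le B$ is the amount received from Column.

At outcomes that are not discounted we have $s'=0$, and $I_i(o)=1$ at goal states, so the bound holds. Discounted outcomes exist only in the proportional case. There $\beta\le1+1/\kappa\le n$ and $s'/h\le1/\kappa\le n$, so the bound holds again. ∎

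Row's promises are unbounded, so this estimate does not yet restrict him. The next proposition shows that if he gains in even one equilibrium, then his promises have little effect on a large part of the table.

**Proposition 9 (Small promises).** *Suppose some equilibrium after Row's deviation gives him positive utility. Then we can select a literal row for each clause position, for each position of a variable in $Y$, and for each $X$-position whose literal is true, so that every selected row $a$ satisfies*
$$t(a,b,c)\le n^8\quad(b\in A,\ c\in J),\qquad \delta_T(a,b,c)\le n^{-4}\quad(b,c\in A).$$

**Proof.** Let $(p,q,r)$ be the equilibrium. Every row $a$ in the support of $p$ gives Row positive utility. So $a$ is ordinary, and $t(a,q,r)<\pi_R(a,q,r)\le L-n$. By Proposition 8,
$$\delta_C(p,q,r)\le L^{-2},\qquad \delta_T(p,q,r)\le L^{-2}.\tag{7}$$

*Column's strategy is nearly uniform.* Since Table plays a best reply,
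$$q_c+\delta_T(p,q,c)\le q\cdot r+L^{-2}\qquad(c\in A).\tag{8}$$
The last term of (1) is therefore at most
$$L\Bigl(\frac1{2n}-\max_b q_b\Bigr)+\frac1L\le\frac1L .$$
Row's utility is positive, so (2) gives $\max_b q_b\le1/(2n)+3n^{-12}$. Hence $\max_b q_b-\min_b q_b\le6n^{-11}$. Using (8) again,
$$q_b\ge\frac1{4n},\qquad \delta_T(p,q,c)\le7n^{-11}\qquad(b,c\in A).\tag{9}$$
Moreover, every row $a$ in the support of $p$ satisfies
$$0\le t(a,q,r)<M_a(r)+4|w|-\tfrac12.\tag{10}$$

*Row's support is large.* Put $\eta_b=I_C(p,b,r)$ and $\eta=\max_b\eta_b$. A labelled row $a$ contributes $p(a)$ to $\sum_b\eta_b$. By (10), a switch row in the support has $w_x^*+w_{\neg x}^*\ge1/(2n)$, so it contributes at least $p(s_x)\rho/(2n)$. Thus $\sum_b\eta_b\ge\rho/(2n)$, and
$$\eta\ge\frac1{4n^4}.$$
Every column is played, hence is a best reply. By (7) and (9), $\delta_C(p,b,r)\le4nL^{-2}\le\eta/2$. Therefore $\eta_b\ge\eta/2$ for all $b$. If $b$ is not an $X$-position, this says that the rows with label $b$ have total probability at least $\eta/2$.

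*The vector $w$ is nearly constant.* We have just shown that all balancing rows are in the support. Averaging (10) over them gives $|w|>1/8$. For each of them, (10) also gives $w_j\le|w|/n+4/H$. The differences $w_j-|w|/n$ sum to zero, so each is at least $-4(n-1)/H$. Hence
$$\max_j w_j-\min_j w_j\le\frac{4n}H,\qquad \min_j w_j\ge\frac1{16n}.\tag{11}$$

*The true literals of $X$ are played.* Let $j,j'$ be the positions of the true and false literals of $x$, and let $a$ be the row with label $j$. The outcome $(s_x,j',0)$ is not discounted, so
$$\eta\ge\eta_{j'}\ge p(s_x)\,w_0\ge\frac{p(s_x)}{16n}.$$
Consequently
$$\frac\eta2\le\eta_j\le p(a)+\rho\,p(s_x)\le p(a)+\frac{16\eta}n,$$
and $p(a)\ge\eta/4$.

For each position in the statement we can thus select a row $a$ with that label and with $p(a)\ge\eta/4\ge1/(16n^4)$. By (9),
$$\delta_T(a,b,c)\le7n^{-11}\cdot16n^4\cdot4n\le n^{-4}.$$
By (11), $M_a(r)\le8n^4+n^5$, so (10) gives $t(a,q,r)\le2n^5$. For $c\in J$, (9) and (11) now give
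$$t(a,b,c)\le2n^5\cdot4n\cdot16n\le n^8.\qquad∎$$

**Proposition 10 (Survival).** *Let $\Phi$ be true, and let the boost factor be proportional, or linear with $X=\emptyset$. Then $(\tau,\sigma)$ is a solution of $\mathcal E_\Phi$.*

**Proof.** Neither Column nor Table is promised anything at one of their own goal states, and neither promises anything at one of their own non-goal states. So neither can, by deviating, raise their own ceiling or obtain a payoff above $B$ at a goal state. Thus $(\tau,\sigma)$ gives each of them at least as much as any outcome after any deviation of their own. Row's payoffs are unchanged by $\tau$, so $\sigma$ is an equilibrium after $\tau$.

By Proposition 3, it remains to show that after every deviation by Row some equilibrium gives him at most $0$. Take any equilibrium after the deviation. If it gives him at most $0$, we are done. Otherwise Proposition 9 applies.

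The selected rows determine an assignment to $Y$. Together with the fixed assignment to $X$, it extends to one satisfying $\varphi$. Let $S\subseteq J$ consist of the true $X$-positions, the positions of the variables in $Y$, and one position with a true literal from each clause. Then $S$ has $k$ elements and $0\notin S$.

For $j\in S$ let $a_j$ be the selected row. All these rows carry true literals, so $F_{a_j}\cap S=\emptyset$. Every other literal row has a conflict in $S$. If its label is outside $S$, the conflict lies in its own group. Otherwise it carries the false literal of some $y\in Y$, and the conflict lies in the clause $y\vee\neg y$.

Consider profiles $(p,q,w)$ in which Row mixes over the rows $a_j$, with probabilities $p_j$, and Column and Table mix over $S$. For $j\in S$ define
$$E_j^C=\delta_C(p,j,w),\qquad E_j^T=\delta_T(p,q,j),\qquad E_j^R=\frac{t(a_j,q,w)}{n^2H}.$$
By Propositions 8 and 9, these numbers lie in $[0,n^{-4}]$. Writing a bar for the average over $j\in S$, the map
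$$p_j\mapsto\tfrac1k-E_j^C+\bar E^C,\qquad q_j\mapsto\tfrac1k-E_j^T+\bar E^T,\qquad w_j\mapsto\tfrac1k-E_j^R+\bar E^R$$
sends the product of the three simplices continuously into itself. By Brouwer's theorem it has a fixed point, all of whose coordinates are within $n^{-4}$ of $1/k$. We check that this point is an equilibrium of the whole game.

*Column and Table.* Each $j\in S$ gives Column the rescaled utility $p_j+E_j^C=1/k+\bar E^C$. Each $b\notin S$ gives him only $\delta_C(p,b,w)\le n^{-4}$. Likewise, each $j\in S$ gives Table $1/k+\bar E^T$, and every other strategy gives her at most $n^{-4}$.

*Row.* Ordinary rows are compared by $M_a-t(a,q,w)$. We have $w_0=0$, $w^*=0$ and $\theta-1/k\ge1/(2n^2)$. So all rows $a_j$ have the same value
$$n^2H\Bigl(\theta-\frac1k-\bar E^R\Bigr)-\frac{n^4}2\ \ge\ \frac H2-n^8-\frac{n^4}2\ >\ \frac H4 .$$
Any other literal row has a conflict in $S$, so its value is at most $n^2H(\theta-2/k+2n^{-4})$. This is negative because $\theta\le4/(3k)$. Balancing rows have value at most $H/n$. The reference row and the switch rows have negative value.

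By (1), Row's utility exceeds $-L$. The exit rows give him at most $-2L$, since strategy $0$ is not played. The fixed point is therefore an equilibrium.

In this equilibrium $q\cdot r\ge1/k-n^{-4}\ge3/(4n)$. By (1) and (2), Row's utility is at most $3n^{13}-L/(4n)<0$. ∎

### 4.3 The lower bound

**Theorem 11 (Complexity of survival).** *Survival is $\Sigma_3^p$-hard for every proportional boost factor, and $\Pi_2^p$-hard for every linear boost factor. Both statements hold for three-player games with polynomially bounded payoffs, in which one player has no goal and the other two have constant payoffs.*

**Proof.** The game $\mathcal E_\Phi$ is constructed in polynomial time. By Propositions 7 and 10, $\sigma$ survives if and only if $\Phi$ is true. This holds for all $\Phi$ when the boost factor is proportional, and for all $\Phi$ with $X=\emptyset$ when it is linear. ∎

The hardness is due to the goals. If they are erased from $\mathcal E_\Phi$, then $\sigma$ is still an equilibrium, and by [JW05] it survives whatever $\Phi$ is.

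The theorem also holds under two stricter definitions of survival. First, one may require that nothing be paid at $\sigma$, as is the case in Proposition 10. Second, one may impose the *strategy uniformity* of [Tur13b], that is, identical play in subgames whose utilities differ by positive affine transformations. To meet it, prescribe $\sigma$ on the equivalence class of the subgame reached by $\tau$, and on every other class one equilibrium that is worst for Row. This deters Row, and the other two players are deterred by any continuation.

## 5 Solo payoffs and taxation

We return to the question of how far the solo condition can be improved.

**Proposition 12 (Limits of solo payoffs).**

1. *For every linear boost factor, checking the solo condition is $\Pi_2^p$-hard with three players.*
2. *Fix a semialgebraic proportional boost factor. Suppose three-player Survival is decided by a polynomial-time algorithm that may ask, about explicit games of its choice, whether the solo condition holds and whether a solo payoff is at most a given rational. Then $\Sigma_3^p\subseteq\mathrm P^{\Sigma_2\mathbb R}$.*

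**Proof.** For the first item take $X=\emptyset$. If $\Phi$ is true, Proposition 10 holds with $\tau=0$, so the solo condition holds. If $\Phi$ is false, $\sigma$ does not survive, so the solo condition fails. The second item follows from Proposition 4 and Theorem 11. ∎

The inclusion in the second item is not known to hold. Its discrete counterpart, $\Sigma_3^p\subseteq\mathrm P^{\Sigma_2^p}$, would collapse the polynomial hierarchy. The argument applies equally to any other proposed test in the second level of the real hierarchy.

Consider finally an authority that wants $\sigma$ to survive and can levy taxes $\alpha_i(o)\ge0$ before the pre-play phase. Define the *least tax* as the infimum of $\max_{i,o}\alpha_i(o)$ over all taxation mechanisms under which $\sigma$ survives.

**Proposition 13 (Hardness of taxation).** *Fix a proportional boost factor. Given a three-player game, a pure equilibrium $\sigma$ and a positive integer $Q$ in binary, it is $\Sigma_3^p$-hard to distinguish the following two cases:*

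- *$\sigma$ survives without taxes;*
- *$\sigma$ survives under some taxation mechanism, but under none whose taxes are all at most $Q$.*

*In particular, approximating the least tax within any multiplicative factor is $\Sigma_3^p$-hard.*

**Proof.** Multiply all payoffs of $\mathcal E_\Phi$ by $\Gamma=4Q$, and measure payoffs, promises and taxes in units of $\Gamma$.

Section 4.1 uses only that $g$ is positive, strictly increasing and unbounded, so it applies unchanged. Section 4.2 uses the form of $g$ only in Proposition 8, whose bound becomes
$$\frac{n+\Gamma t(o)}{\Gamma B}\le\frac{n+t(o)}B.$$
So $\sigma$ survives untaxed if $\Phi$ is true, and survives under no taxes bounded by $\Gamma/4=Q$ if $\Phi$ is false.

In either case, taxing Row by $\Gamma L$ at every outcome other than $\sigma$ makes $\sigma$ a best outcome for every player. A player's own promises cannot raise his utility at any outcome, so $\sigma$ then survives with $\tau=0$. ∎

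## 6 Conclusion

Among three players without goals, every pure equilibrium survives side-payments. We have shown that giving goals to two of them makes survival $\Pi_2^p$-hard for all linear boost factors and $\Sigma_3^p$-hard for the proportional ones, even with the whole payoff table in the input (Theorem 11). For semialgebraic proportional boost factors, this rules out an efficient characterization by solo payoffs unless $\Sigma_3^p\subseteq\mathrm P^{\Sigma_2\mathbb R}$ (Proposition 12). For proportional boost factors, the third-level bound also applies to an authority seeking approximately minimal taxes (Proposition 13).

We have not proved completeness: for semialgebraic proportional boost factors the lower bound is $\Sigma_3^p$ and the upper bound is $\Sigma_3\mathbb R$. It also remains open whether the third level is reached for the additive boost factor $h\equiv1$, where raising a ceiling removes the effect of the discounted outcomes. Our results do not cover the regret-based boost factor and budget constraints of endogenous boolean games.
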